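# Linear Q Decomposition for Offline Reinforcement Learning with Antagonistic Sub-Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments given together often work against each other: their benefits overlap and their toxicities compound. Linear decomposition of the Q-function is regarded as unsuitable for such problems, because its greedy policy can be arbitrarily poor. We ask what any offline method can achieve when sub-actions are antagonistic under every policy. We show that, with polynomially many samples, the best guaranteed fraction of the optimal return over $H$ steps lies between $(\sqrt2-1)^H$ and $(\sqrt2-1)^{H-1}$. The best fraction that can be certified from the data is exactly $(\sqrt2-1)^H$. Both guarantees come from a linearly decomposed Q-function, fitted by a rule other than least squares, and both allow arbitrary dose-response curves. If only the optimal Q-function is antagonistic, no positive fraction can be guaranteed even for two steps.

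## 1 Introduction

Tang et al. [1] study offline reinforcement learning (RL) with actions $a=[a_1,\dots,a_D]$ and Q-functions of the form

$$Q(s,a)=\sum_{d=1}^D q_d(s,a_d).\tag{1}$$

In a bandit with two sub-actions, they show that the least-squares fit of (1) finds the best action when the sub-actions reinforce each other. They advise against (1) when the interactions oppose the individual effects, and suggest modeling the interactions or using the combinatorial action space. For large $D$, either remedy can require exponentially many samples. This raises a question: *when sub-actions interfere, is there a better offline method than a linear decomposition?*

For one step and binary sub-actions, the task is non-adaptive submodular maximization. A recent paper [2] achieves the ratio $\sqrt2-1$ for it and announces that the optimal ratio is about $0.49$. One-step algorithms cannot simply be chained, however. An earlier decision depends on how much the later decisions are worth, and an offline learner cannot try them out. Moreover, the Bellman backup of an estimated value function need not be submodular.

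In this work, we determine the optimal rate for the sequential problem. First, we construct an additive approximation whose bias is controlled on both sides, at every action (Theorem 1). Next, we use it in a fitted Q-iteration whose iterates stay close to the value function of an actual policy (Theorem 2). We then show that no offline learner improves on its rate of $\sqrt2-1$ per step (Theorem 3). Lastly, we show that antagonism of $Q^*$ alone is not enough (Theorem 5).

## 2 Problem Setup

We consider Markov decision processes (MDPs) with a finite state space $\mathcal S$, horizon $H$ and a fixed initial state. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. The probabilities $p_h(\cdot|s,a)$ may sum to less than one, and the episode ends with the remaining probability. Policies are Markov, and may be randomized and time-dependent. We assume $V_h^*(s)\le1$ for all $h,s$, as for a survival outcome. We write $V^\pi$ and $V^*$ for values at the initial state.

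### 2.1 Antagonistic Sub-Actions

Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_D$, where $\mathcal A_d=\{0,\dots,m_d\}$ is an ordered set of doses and $m_d\ge1$. Write $a[d\to j]$ for $a$ with its $d$-th dose replaced by $j$.

**Definition 1.** A function $f:\mathcal A\to\mathbb R$ is *antagonistic* if, for every $d$ and all doses $i\le j$, the gain $f(a[d\to j])-f(a[d\to i])$ is nonincreasing in $a$. An MDP is antagonistic if $Q_h^\pi(s,\cdot)$ is antagonistic for all $\pi,h,s$.

For a function, this is submodularity on a product of chains. In the bandit of [1], it is the half-plane $\beta\le0$. Interactions of every order are allowed, and the response to a single drug need not be monotone or concave.

**Example 1** (Cure and toxicity). At a given step and state, action $a$ cures the patient with probability $c(a)$, giving reward 1, and is fatal with probability $k(a)$. Both outcomes end the episode. Otherwise the patient moves to a state whose law does not depend on $a$. For any policy,

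$$Q_h^\pi(s,a)=v+(1-v)c(a)-v\,k(a),$$

where $v\in[0,1]$ is the continuation value. Hence the MDP is antagonistic if benefits overlap ($c$ is antagonistic) and toxicities compound ($-k$ is antagonistic). ◁

### 2.2 Offline Learners

An *offline learner with budget $N$* selects $N$ triples $(h,s,a)$, possibly at random, knowing only $\mathcal S,\mathcal A,H$. It then observes one transition from each triple and returns a policy $\hat\pi$. This covers $N'$ trajectories from any Markov behavior policy fixed in advance, with $N=N'H|\mathcal S|$. Our impossibility results hold even if the learner is shown the exact law of each selected transition.

## 3 Theoretical Analyses

We begin with a single backup, extend it to a full MDP, and then examine whether the rate and the assumption can be improved. All proofs are in Appendix B. Throughout,

$$t_0=1-\tfrac1{\sqrt2},\qquad t_1=\tfrac1{\sqrt2},\qquad \rho=t_1-t_0=\sqrt2-1.$$

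### 3.1 A Linear Decomposition with Controlled Bias

Let $B_t$ be a random action whose doses are independently maximal with probability $t$ and zero otherwise. We use $J=1+\sum_d|\mathcal A_d|$ behavior distributions:

- $\nu_0$ is the law of $B_{t_0}$.
- $\nu_{d,j}$ is the law of $B_t[d\to j]$, with $t$ uniform on $[t_0,t_1]$.

Writing $\nu f$ for the mean of $f$ under $\nu$, define

$$Lf(a)=\nu_0f+\rho\sum_{d=1}^D\big(\nu_{d,a_d}f-\nu_{d,0}f\big).\tag{2}$$

This function has the form (1). We pair it with a softened greedy rule $T(\cdot|a)$. Independently for each $d$, the rule keeps $a_d$ with probability $\rho$, and otherwise picks $0$ or $m_d$ by a fair coin. Let $Tf(a)$ be the mean of $f$ under $T(\cdot|a)$.

**Theorem 1.** *For every nonnegative antagonistic $f$ and every action $a$,*

$$\rho f(a)\ \le\ Lf(a)\ \le\ Tf(a).$$

Thus $Lf$ retains a fixed share of the value of every action, and never promises more than a known policy delivers.

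**Example 2** (Two drugs that cancel). Give the actions $00,01,10,11$ rewards $0,1,1,\epsilon$. This is the bandit of [1] with $\alpha=1$ and $\beta=\epsilon-2$. Least squares with uniform data selects $11$ and earns $\epsilon$. At $\epsilon=0$, we have $Lf\equiv2t_0t_1=\rho$. The left inequality of Theorem 1 is then tight at $10$, and the right one is tight at $11$. ◁

### 3.2 From One Step to Many

Theorem 1 applies to the backup of a policy's value function. An estimated value function is generally not of this kind, and (2) can magnify the discrepancy by a factor that grows with $D$. The following algorithm keeps this factor from compounding over time.

**Algorithm.** For every $h$ and $s$, collect $n$ independent transitions under each of the $J$ behavior distributions. Given $\delta\in(0,1)$, set

$$\eta=\sqrt{2\ln(2H|\mathcal S|J/\delta)/n},\qquad \kappa=(D+1)H\eta,\qquad \hat V_{H+1}=0.$$

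For $h=H,\dots,1$ and each state $s$:

1. Let $y_0$ and $y_{d,j}$ be the sample means of $R+\hat V_{h+1}(S')$ under $\nu_0$ and $\nu_{d,j}$. Termination has value zero.
2. Set $\hat Q(a)=y_0+\rho\sum_d(y_{d,a_d}-y_{d,0})$. Find a maximizer $\hat a$, one sub-action at a time.
3. If $\hat Q(\hat a)-\kappa>y_0$, set $\hat\pi_h(\cdot|s)=T(\cdot|\hat a)$. Otherwise set $\hat\pi_h(\cdot|s)=\nu_0$.
4. Set $\tilde V=\max\{\hat Q(\hat a)-\kappa,\ y_0\}$ and $\hat V_h(s)=\min\{1,\tilde V\}$.

Return $\hat\pi$ and the certificate $\hat v=\hat V_1(s_1)-H\eta$, where $s_1$ is the initial state.

**Theorem 2.** *In every antagonistic MDP, with probability at least $1-\delta$,*

$$V^{\hat\pi}\ \ge\ \hat v\ \ge\ \max_\pi\mathbb E_\pi\Big[\sum_{h=1}^H\rho^hR_h\Big]-6\kappa\ \ge\ \rho^HV^*-6\kappa.$$

An additive error $\epsilon$ therefore requires $\tilde O\big(H^3D^2|\mathcal S|\sum_d|\mathcal A_d|/\epsilon^2\big)$ transitions.

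The two terms in step 4 serve different purposes. The penalty $\kappa$ keeps the estimate from rising above the attainable values, and the floor $y_0$ keeps it from falling below them. Only the error in $y_0$ can take the estimate outside this range. Since $y_0$ is an ordinary average, that error is not magnified.

### 3.3 Can Any Other Method Do Better?

**Theorem 3.** *Fix $H$, $\epsilon>0$ and $m\ge2$. There is $c>0$ such that the following hold for all large even $D$ and every offline learner with budget at most $e^{cD}$.*

*(a) The learner cannot output $\hat v$ satisfying $(\rho^H+\epsilon)V^*\le\hat v\le V^*$ with probability at least $2/3$ on every antagonistic MDP with one state and $D$ binary sub-actions.*

*(b) Let $\ell\ge2$ divide $H$. Some antagonistic MDP with $m$ states, $D$ binary sub-actions and one further sub-action with $m$ doses has*

$$\mathbb E\,V^{\hat\pi}\le\Big[\big(\rho^{\ell-1}+\tfrac1m\big)^{H/\ell}+\epsilon\Big]V^*.$$

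*This MDP can be chosen with $V^*\ge1/2$.*

Call a ratio $\alpha$ *achievable* if, for every $\epsilon>0$, some offline learner with budget polynomial in $|\mathcal S|$ and $\sum_d|\mathcal A_d|$ satisfies $\mathbb E V^{\hat\pi}\ge\alpha V^*-\epsilon$ on all antagonistic MDPs of horizon $H$. Let $\alpha_H$ be the supremum of the achievable ratios. Combining Theorem 2 with Theorem 3(b), for $\ell=H$ and large $m$, gives our main conclusion.

**Corollary 4.** *For every $H$,*

$$(\sqrt2-1)^H\le\alpha_H\le(\sqrt2-1)^{H-1}.$$

Part (b) also shows that any fixed rate above $\rho$ already fails with a number of states and doses that does not depend on $H$.

In the hard MDP, each step is either a binary problem or a choice among $m$ options. The loss arises because the learner cannot tell which option leads to the better future. The sequential rate is thus set by what can be *evaluated* offline.

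### 3.4 Is It Enough for $Q^*$ to Be Antagonistic?

**Theorem 5.** *Consider MDPs in which only the functions $Q_h^*(s,\cdot)$ are required to be antagonistic. Fix $\epsilon>0$. In each case below, there are $c>0$ and arbitrarily large $D$ such that every offline learner with budget at most $e^{cD}$ obeys the stated bound on some such MDP. The numbers of states and doses do not depend on $D$.*

*(a) For $H=2$: $\ \mathbb E V^{\hat\pi}\le\epsilon V^*$.*

*(b) For fixed $H$ and binary sub-actions: $\ \mathbb E V^{\hat\pi}\le(4^{-(H-1)}+\epsilon)V^*$.*

*In case (b), the uniformly random policy always earns at least $4^{-H}V^*$.*

**Takeaways.** When sub-actions interfere under every policy, a linear decomposition attains the optimal rate. When this is known only for $Q^*$, no positive ratio can be guaranteed in general. With binary sub-actions, the data then improve on coin flips by at most a factor of 4 in the worst case, however long the horizon.

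## 4 Related Work

For nonnegative submodular set functions, Feige, Mirrokni and Vondrák [3] showed that a uniformly random set earns at least $1/4$ of the optimum in expectation. They also gave a non-adaptive $1/3$-approximation and proved that beating $1/2$ takes exponentially many queries. Our functions $f_0,f_1$ are an asymmetric version of their hidden-bipartition construction. Adaptive queries achieve $1/2$ [4], including for doses without concavity [5].

The closest work is [2]. It gives a non-adaptive $(\sqrt2-1)$-approximation, proves an upper bound of $0.4955$, and announces the optimal ratio $2(\sqrt{39}-6)$. The constant $\sqrt2-1$ therefore appears there first, and we claim no novelty for the one-step binary case. Theorem 1 gives that guarantee in the form needed for dynamic programming: it is linear in $f$, holds at every action, and allows any number of doses. We know of no earlier counterpart to the sequential results.

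Integrating marginal gains along the diagonal goes back to Owen [6], and the right inequality of Theorem 1 is a relative of Shapley's theorem on the core of a convex game [7]. Diagonal points are also used in [8]. The linear surrogates of [9] are similar in spirit to $L$, but depend on the current iterate of an adaptive algorithm.

In RL, Wang et al. [10] showed that least-squares fitted Q-iteration with (1) can diverge. Error amplification under realizability is studied in [11], and our penalty is standard pessimism [12]. Our fallback to $\nu_0$ is related to the skipping of low-range states in linearly $Q^\pi$-realizable MDPs [13]. In our setting the Q-functions need not belong to any low-dimensional class.

## 5 Conclusion

Antagonistic interactions defeat the greedy least-squares fit, but the linear decomposition itself remains adequate. With a different fitting rule and a softened policy, it achieves the best possible offline rate and certifies the value it obtains. The optimal rate for policy learning when *all* sub-actions are binary remains open: Theorems 2 and 3(a) apply to that case, whereas Theorem 3(b) uses one sub-action with many doses.

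## A Additional Discussion

**Limitations.** The results are worst-case statements, and we report no experiments. Theorem 2 needs data from specified behavior distributions at every state, which observational records need not provide. The impossibility results do not cover behavior policies that depend on the unknown MDP, such as those of experts. Both the data collection and the learned policy use extreme doses, so the dose ranges would have to be clinically acceptable.

## B Detailed Theoretical Analyses

We use Hoeffding's inequality [14]. The mean of $n$ variables in an interval of length $w$ deviates from its expectation by more than $x$ with probability at most $2e^{-2nx^2/w^2}$. This holds for independent variables and for sampling without replacement.

### B.1 Proof of Theorem 1

Fix $a$. Take independent uniform variables $\xi_d\in[0,1]$, and let $B_t$ have $d$-th dose $m_d$ if $\xi_d\le t$ and $0$ otherwise. Put

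$$\phi(t)=\mathbb Ef(B_t),\qquad \Delta(t)=\sum_d\mathbb E\big[f(B_t[d\to a_d])-f(B_t[d\to0])\big].$$

Then $Lf(a)=\phi(t_0)+\int_{t_0}^{t_1}\Delta(t)\,dt$.

Suppose that a random action $X_t$ has independent coordinates, and that in coordinate $d$ probability moves at unit rate from dose $i_d$ to dose $j_d$. By the product rule,

$$\frac{d}{dt}\mathbb Ef(X_t)=\sum_d\mathbb E\big[f(X_t[d\to j_d])-f(X_t[d\to i_d])\big].\tag{3}$$

*Right inequality.* For $t\in[t_0,t_1]$, let $X_t$ have $d$-th dose $m_d$ if $\xi_d\le t_0$, dose $a_d$ if $t_0<\xi_d\le t$, and dose $0$ otherwise. Then $X_t\le B_t$, so (3) and antagonism give $\frac d{dt}\mathbb Ef(X_t)\ge\Delta(t)$. Since $X_{t_0}=B_{t_0}$ and $X_{t_1}$ has law $T(\cdot|a)$, integration gives $Tf(a)\ge Lf(a)$.

*Left inequality.* Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Both $B_t\vee a$ and $B_t\wedge a$ increase with $t$. By (3) and antagonism, their expected $f$-values are concave in $t$. These expectations are nonnegative, and they equal $f(a)$ at $t=0$ and $t=1$ respectively. Hence

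$$\mathbb Ef(B_t\vee a)\ge(1-t)f(a),\qquad \mathbb Ef(B_t\wedge a)\ge tf(a).$$

Pass from $B_t$ to $B_t\vee a$ by raising its zero doses one at a time. Each change in $f$ is at most the corresponding change at $B_t$, which does not depend on $\xi_d$. Thus

$$\mathbb Ef(B_t\vee a)\le\phi+(1-t)\Delta.$$

Similarly, pass to $B_t\wedge a$ by lowering the maximal doses one at a time. The change in coordinate $d$ is at most $f(B_t[d\to a_d])-f(B_t[d\to m_d])$. Using (3) for $\phi'$, we obtain

$$\mathbb Ef(B_t\wedge a)\le\phi+t(\Delta-\phi').$$

Together these give

$$f(a)\le\Delta+\frac{\phi}{1-t},\qquad f(a)\le\Delta-\phi'+\frac{\phi}{t}.\tag{4}$$

Define

$$\omega(t)=\frac{1-2t^2}{4t(1-t)},\qquad\text{so that}\qquad 1-\omega(t)=\frac{1-2(1-t)^2}{4t(1-t)}.$$

On $[t_0,t_1]$ we have $0\le\omega\le1$, with $\omega(t_0)=1$ and $\omega(t_1)=0$. The identity $(t(1-t)\omega)'=-t$ rearranges to

$$-\omega'=\frac{1-\omega}{1-t}+\frac\omega t.$$

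Averaging the inequalities in (4) with weights $1-\omega$ and $\omega$ therefore gives $f(a)\le\Delta-(\omega\phi)'$. Integrating over $[t_0,t_1]$ yields $\rho f(a)\le\int_{t_0}^{t_1}\Delta+\phi(t_0)=Lf(a)$. ∎

### B.2 Proof of Theorem 2

The targets lie in $[0,2]$, and $\hat V_{h+1}$ is independent of the data at step $h$. With probability at least $1-\delta$, all sample means are therefore within $\eta$ of their expectations given $\hat V_{h+1}$. We work on this event.

Let $e_h=(H-h+1)\eta$, so that $e_h\le\kappa/2$. Define $W_{H+1}=0$ and

$$W_h(s)=\rho\max_a\Big[r_h(s,a)+\sum_{s'}p_h(s'|s,a)W_{h+1}(s')\Big].$$

Then $W_1(s_1)=\max_\pi\mathbb E_\pi\sum_h\rho^hR_h$. By backward induction, we construct an auxiliary policy whose value functions $U_h$ satisfy

$$|\hat V_h-U_h|\le e_h,\qquad W_h-5\kappa\le U_h\le V_h^{\hat\pi}.\tag{5}$$

*Base case.* At $h=H+1$ all value functions are zero.

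*Inductive step.* Fix $s$, and let $f(a)=r_h(s,a)+\sum_{s'}p_h(s'|s,a)U_{h+1}(s')$. This is the Q-function of a policy, so it is antagonistic and takes values in $[0,1]$. Each sample mean is within $e_{h+1}+\eta=e_h$ of the corresponding $\nu f$. Since $2\rho<1$,

$$|\hat Q-Lf|\le(1+2\rho D)e_h\le\kappa.\tag{6}$$

There are two cases.

- If the algorithm chooses $\nu_0$, set $U_h(s)=\nu_0f$.
- Otherwise, (6) and Theorem 1 give $\tilde V=\hat Q(\hat a)-\kappa\le Lf(\hat a)\le Tf(\hat a)$. Also $\tilde V>y_0\ge\min f-e_h$. Set $U_h(s)=\max\{\tilde V,\min f\}$.

In both cases,

$$|\tilde V-U_h(s)|\le e_h,\qquad \min f\le U_h(s)\le\sum_a\hat\pi_h(a|s)f(a).$$

The second statement shows that $U_h(s)$ is the mean of $f$ under some distribution on actions. We let the auxiliary policy use that distribution at $(h,s)$. The same statement, together with $U_{h+1}\le V_{h+1}^{\hat\pi}$, gives $U_h\le V_h^{\hat\pi}$. Since $U_h\le1$, clipping $\tilde V$ at 1 does not increase its error.

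Finally, (6) and Theorem 1 give

$$U_h(s)\ge\hat Q(\hat a)-\kappa-e_h\ge\rho\max f-\tfrac52\kappa\ge W_h(s)-\big(5\rho+\tfrac52\big)\kappa\ge W_h(s)-5\kappa.$$

This proves (5). At $h=1$ it implies $U_1(s_1)-\kappa\le\hat v\le U_1(s_1)$, and the theorem follows. ∎

### B.3 Proof of Theorem 3

**Two nearly indistinguishable functions.** Let $\sigma\in\{\pm1\}^D$ be uniformly random subject to $\sum_d\sigma_d=0$. For a binary action $a$, put

$$t=\frac1D\sum_da_d,\qquad u=\frac1D\sum_d\sigma_da_d.$$

The fractions of active sub-actions in the two halves are $x=t+u$ and $y=t-u$. In particular, $|u|\le\min\{t,1-t\}$. For fixed $a$ and $\tau>0$, Hoeffding's inequality gives $\Pr(|u|>\tau)\le2e^{-\tau^2D}$.

**Lemma 6.** *If $\psi'$ is 2-Lipschitz, then $a\mapsto t(1-t)+\psi(u)$ is antagonistic.*

*Proof.* In any two distinct coordinates, the mixed second difference of $t(1-t)$ is $-2/D^2$. That of $\psi(u)$ is at most $2/D^2$. ∎

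For small $\tau>0$, define

$$f_0=\sqrt2\,\big[t(1-t)+\rho u-u|u|\big],\qquad f_1=f_0+2\sqrt2\,(u-\tau)_+^2.$$

Both are antagonistic by Lemma 6, and they agree when $u\le\tau$. To bound them, we use the identity

$$\sqrt2\,\big[t(1-t)+\rho u+u^2\big]=x(1-y)+\rho\,y(1-x)\in[0,1].\tag{7}$$

For $u\le0$, the function $f_0$ equals (7), and $\rho u+u^2\le\frac14-\frac\rho2$. Hence $0\le f_0\le(1-\rho)/\sqrt2=\rho$.

For $u\ge0$, we have $t(1-t)\ge u^2$ and $\rho u-u^2\le\rho^2/4$. Hence $0\le f_0\le\sqrt2(1+\rho^2)/4=\rho$.

The function $f_1$ lies between $f_0$ and (7). Evaluating it at $t=u=1/2$, we conclude that

$$0\le f_0\le\rho,\qquad f_1\ge0,\qquad \theta:=\max f_1\in[1-3\tau,1].$$

Take $c<\tau^2$. With probability $1-o(1)$ as $D\to\infty$, every action selected by the learner has $|u|\le\tau$. On this event, replacing $f_1$ by $f_0$ does not change the data.

**Part (a).** For $i=0,1$, consider the one-state MDP that continues with probability $f_i(a)$ at each step $h<H$ and pays reward $f_i(a)$ at step $H$. Every Q-function is a nonnegative multiple of $f_i$, so both MDPs are antagonistic.

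Their optimal values are at most $\rho^H$ and exactly $\theta^H$, respectively. For small $\tau$ we have $(\rho^H+\epsilon)\theta^H>\rho^H$, so no output is acceptable for both. Averaged over $\sigma$, the two success probabilities sum to at most $1+o(1)<4/3$.

**Part (b).** Divide the horizon into $H/\ell$ blocks of length $\ell$. Each block has a secret state, chosen independently and uniformly from the $m$ states.

At the first step of a block, the $m$-dose sub-action selects the next state. The process then stays in that state for $\ell-1$ steps. It survives each of them with probability $f_1(a)$ in the secret state and $f_0(a)$ in any other, where only the binary sub-actions enter $f_i$. Survivors start the next block in the initial state. At step $H$, the survival probability is paid as the only reward.

Each Q-function either depends on one sub-action or is a nonnegative multiple of $f_0$ or $f_1$. Thus the MDP is antagonistic. For small $\tau$, its optimal value is $V^*=\theta^{H-H/\ell}\ge1/2$.

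With probability $1-o(1)$, the learner returns the policy it would return if $f_0$ were used everywhere. That policy is independent of the secrets. It passes a block with probability at most $\rho^{\ell-1}$ plus the probability that it selects the secret state. Averaging over the independent secrets gives

$$\mathbb EV^{\hat\pi}\le\big(\rho^{\ell-1}+1/m\big)^{H/\ell}+o(1).$$

Some instance satisfies this bound, and taking $\tau$ small completes the proof. ∎

### B.4 Proof of Theorem 5

The next lemma lets an unknown continuation value hide which action is best at the preceding step.

**Lemma 7.** *Let $M,g,b>0$. Given numbers $z_0,\dots,z_K$, define*

$$P_j=\frac{z_j}g+\frac{z_0-(M/g)\sum_{l=1}^Kz_l}{KM+g},\qquad 1\le j\le K.$$

*For every $k\in\{1,\dots,K\}$,*

$$\sum_jP_j\big(M+g\mathbf 1\{j=k\}\big)=z_0+z_k.$$

*If $z_0\ge b$ and $|z_j|\le\tau\le bg/(2KM+g)$ for all $j\ge1$, then every $P_j$ is nonnegative.*

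*Proof.* Expanding the sum gives the identity. Under the stated bounds,

$$(KM+g)P_j\ge b-\tau(2KM+g)/g\ge0.\qquad∎$$

In both constructions, we choose $b\in(0,1)$ small and $K$ large in terms of $\epsilon$ and $H$, and then choose $\tau$ small enough for Lemma 7.

Each construction has a random layout and independent random secrets. Any fixed action is *typical* for the layout with probability $1-e^{-\Omega(D)}$, and the transition laws at typical actions do not depend on the secrets. For small $c$, the learner's output therefore agrees with probability $1-o(1)$ with a policy that is independent of the secrets. Since $V^*$ is the same for all instances, it suffices to bound the value of a fixed policy, averaged over the secrets.

**Part (a).** Let $4$ divide $D$, and give each sub-action $m\ge\max\{K,2/\tau\}$ doses. There are $K$ states, and the secret $k$ is uniform among them.

At step 2, state $k$ pays $f_1$ and every other state pays $f_0$. These functions are applied to the bits $\min\{a_d,1\}$, which preserves antagonism. Thus $V_2^*(j)=M+g\mathbf 1\{j=k\}$, where $M=\max f_0$ and $g=\theta-M$. Evaluating $f_0$ at $t=1/2$, $u=0$ shows that $M\in[1/3,\rho]$. For small $\tau$, we have $g\ge1/2$.

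Independently for each $d$, draw $K$ distinct doses $w_d^1,\dots,w_d^K$ uniformly at random. Let $z_j(a)$ be the fraction of coordinates with $a_d=w_d^j$, and set $z_0=b$. Each $z_j$ with $j\ge1$ is additive and has maximum 1, and $\sum_{j\ge1}z_j\le1$.

Call $a$ typical if $|u|\le\tau$ and $z_j\le\tau$ for all $j\ge1$. Since $\mathbb Ez_j=1/m\le\tau/2$, Hoeffding's inequality gives the required probability bound.

Step 1 has no reward. A typical action leads to state $j$ with probability $P_j/6$. Any other action leads to state $k$ with probability $(b+z_k)/(6\theta)$, and otherwise ends the episode. In both cases,

$$Q_1^*(a)=(b+z_k(a))/6.$$

This function is additive, hence antagonistic. The transition probabilities sum to at most $Q_1^*(a)/M\le1$.

Finally, $V^*=(1+b)/6$, whereas a fixed policy has average value at most $(b+1/K)/6$. This proves (a).

**Part (b).** Let $2^K$ divide $D$. Assign the sign patterns in $\{\pm1\}^K$ to the coordinates, each equally often, in uniformly random order. This gives balanced, mutually orthogonal vectors $\sigma^1,\dots,\sigma^K$.

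Define $u_j$ from $\sigma^j$ as in Appendix B.3. Bessel's inequality, applied to the vector $(a_d-\frac12)_d$, gives $\sum_ju_j^2\le1/4$. Call $a$ typical if every $|u_j|\le\tau$.

For $\lambda\in[0,1]$, put

$$z_0=b+t(1-t),\qquad z_j=u_j+(-u_j)_+^2,\qquad G_{j,\lambda}=z_0+z_j+\lambda(u_j-\tau)_+^2.$$

Note that $|z_j|\le|u_j|$. The function $G_{j,\lambda}$ is antagonistic by Lemma 6. It is clearly nonnegative for $u_j\ge0$, and it equals $b+x(1-y)\ge0$ for $u_j\le0$. Its maximum is $b+\frac34+\lambda(\frac12-\tau)^2$, attained at $t=u_j=1/2$.

Denote this maximum by $M$ when $\lambda=1-b$, and by $M+g$ when $\lambda=1$. For small $\tau$, we have $1\le M<M+g\le2$ and $g\ge b/16$.

Use states $1,\dots,K$, with initial state 1. Draw independent uniform secrets $k_1,\dots,k_{H-1}$, and set $k_0=k_H=1$. Let

$$F_{h,i}=\begin{cases}G_{k_h,1}&\text{if }i=k_{h-1},\\ G_{k_h,1-b}&\text{otherwise.}\end{cases}$$

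The only reward is $F_{H,i}/2$, paid at step $H$ in state $i$. At a step $h<H$ in state $i$, a typical action leads to state $j$ with probability $P_j/2$. Any other action leads to $k_h$ with probability $F_{h,i}/(2(M+g))$, and otherwise ends the episode. In both cases,

$$\sum_jp_h(j|i,a)\big(M+g\mathbf 1\{j=k_h\}\big)=F_{h,i}(a)/2.$$

It follows that $\sum_jp_h(j|i,a)\le F_{h,i}(a)/2\le1$. Backward induction gives $Q_h^*(i,\cdot)=2^{-(H-h+1)}F_{h,i}$. Thus $Q^*$ is antagonistic and $V^*=2^{-H}(M+g)$.

For any $a$ and $\lambda$,

$$\frac1K\sum_kG_{k,\lambda}(a)\le b+\frac14+\frac1K\sum_k\big(|u_k|+u_k^2\big)\le\zeta:=\frac14+b+\frac1{\sqrt K}.$$

For a fixed policy $\pi$, we claim that

$$\mathbb E\big[V_h^\pi(i)\,\big|\,k_1,\dots,k_{h-1}\big]\le2^{-(H-h+1)}(M+g)\,\zeta^{H-h}.$$

This is immediate for $h=H$. For the inductive step, first condition on $k_h$ as well, which fixes $p_h$, and apply the claim at step $h+1$. Then average over $k_h$, which bounds the continuation probability by $\zeta/2$. At $h=1$ we obtain $\mathbb EV^\pi\le\zeta^{H-1}V^*$, proving (b).

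**The uniform policy.** By [3], the mean of a nonnegative antagonistic function of binary sub-actions under the uniform distribution is at least a quarter of its maximum. Suppose that the uniform policy $\pi$ has $V_{h+1}^\pi\ge4^{-(H-h)}V_{h+1}^*$. Since rewards are nonnegative, $Q_h^\pi\ge4^{-(H-h)}Q_h^*$. Averaging over actions gives $V_h^\pi\ge4^{-(H-h+1)}V_h^*$, and induction completes the proof. ∎
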